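# Approximating boundary and distributed controls by d+2 actuators for quasilinear parabolic PDEs with two limiting conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=f$ in dimension $d\in\{2,3\}$, with symmetric $\mu$, under a $W^{1,p}$-regularity assumption and without control-constraints. The conductivity $\xi$ is assumed to have different limits at $\pm\infty$. We prove that $d+2$ explicit actuators with purely time-dependent amplitudes approximate the effect of every distributed control on a given region, uniformly outside that region. The same holds for Neumann control on a boundary patch near which the data are smooth, locally uniformly inside the domain. For the heat equation, no finite family of actuators has either property. Moreover, with $d+3$ actuators acting on the whole domain, all strictly ordered and compatible state bounds become feasible once they are averaged over time windows of length $\tau$. The optimal cost is $O(\tau^{-2})$. This order is sharp if the actuators are square integrable and the pointwise admissible states have positive $L^2$-distance from the reachable ones.

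## 1. Introduction

This paper is concerned with state-constrained control of the quasilinear parabolic equation

$$\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=f,\qquad y(0)=y_0. \tag{SE}$$

We ask what is lost when a boundary or distributed control is replaced by finitely many actuators, and when pointwise state-constraints are replaced by their time averages.

Both replacements occur in the work of Hoppe and Neitzel [10], who use them to obtain second-order sufficient conditions. They treat averaged-in-time constraints in the rough setting of [3, 13]. For pointwise constraints they use a smoother setting and controls $f=\sum_i u_i(t)b_i$ with fixed actuators $b_i$, as in [8]. See [6] for later second-order results in the semilinear case.

The heat equation suggests that finitely many actuators are much weaker than a boundary control, and that short time averages are almost as restrictive as pointwise values. We show that both expectations fail if $\xi$ has different limits at $\pm\infty$. This includes every nonconstant monotone conductivity admitted in [10].

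Our actuators are

$$\rho,\quad \rho x_1,\ \dots,\ \rho x_d,\quad \rho|x|^2, \tag{1.1}$$

where the weight $\rho\ge0$ describes the control region. Under Assumptions 2.1 and 2.2, and without control-constraints, we prove the following.

1. If $\rho$ lives on a part of the Neumann boundary near which the data are smooth, the fluxes (1.1) approximate the state of every Neumann control on $\{\rho>0\}$. The approximation is uniform in time and locally uniform inside the domain (Theorem 3.4). On a disc, the three fluxes $1,\cos\vartheta,\sin\vartheta$ suffice.
2. As interior sources, the functions (1.1) approximate the state of every distributed control on $\{\rho>0\}$, uniformly on $\{\rho=0\}$ (Theorem 4.2).
3. If $\rho$ vanishes only on the Dirichlet boundary and one actuator is added, every compatible continuous function can be tracked in the mean, at all points and on all time windows of length at least $\tau$ (Theorem 4.3). Averaged constraints with strictly ordered, compatible bounds are therefore always feasible, at cost $O(\tau^{-2})$. For square integrable actuators, this order is attained whenever the pointwise constraints stay a positive $L^2$-distance out of reach (Theorem 5.2).

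In the first two results the control region may be arbitrarily small, and the actuators do not depend on $\xi$, $\mu$, $y_0$ or the time horizon. The controls are large and oscillate rapidly, and the states become large close to a boundary actuator. We do not claim that the number of actuators is minimal.

Generating new control directions by fast oscillations is the idea of Agrachev and Sarychev [2]. It has been applied to semilinear parabolic equations with polynomial leading nonlinearity on tori [15] and on compact manifolds [5]. Tracking in a time-integrated norm appears in [14]. Whether a fixed finite family of actuators can also be localized was asked for fluids in [1]; see [16] for a result with time-dependent profiles. For nonlinear diffusion, [9] proves approximate controllability by distributed controls when the nonlinearity is essentially linear at infinity, and [7] treats one-dimensional slow diffusion. We know of no earlier result in which finitely many actuators reproduce all boundary controls of a parabolic equation in several dimensions.

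The boundary result rests on a skin effect. An oscillating flux creates a thin layer in which the Kirchhoff transform of the state has mean zero, while the state itself does not. This rectification is classical in periodic nonlinear diffusion [17]. We use the layer as a heat reservoir. Its content is proportional to the *absolute value* of the flux profile, so modulating the oscillation releases heat with a profile outside the span of the actuators. Absolute values of combinations of (1.1) then generate all profiles, by a density argument of the kind known for neural networks [12].

Section 2 contains the assumptions and auxiliary results. Boundary and distributed actuators are treated in Sections 3 and 4. Section 5 draws the consequences for state-constrained problems, and Section 6 deals with the heat equation.

**Notation.** We write $I=(0,T)$ and $Q=I\times\Omega$, and omit $\Omega$ from function spaces. The space $W^{1,q}_D$ is the closure in $W^{1,q}$ of the smooth functions vanishing near the Dirichlet boundary $\Gamma_D$. We put $W_D^{-1,q}=(W_D^{1,q'})^*$ and $V=W_D^{1,2}$. The product in $L^2$ is $(\cdot,\cdot)$, and $\mathrm{tr}^*$ is the adjoint of the trace map. The constant $C$ may change from line to line.

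## 2. Setting and auxiliary results

We fix the assumptions and recall the solution theory. Then we prove a stability estimate and a density result, both of which are used in Sections 3 and 4.

### 2.1. Model problem and assumptions

We work in the setting of [10, Assumption 2.1], with $\mu$ symmetric and $y_0$ slightly more regular.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain. The set $\Gamma_N\subset\partial\Omega$ is relatively open, $\Gamma_D=\partial\Omega\setminus\Gamma_N$, and $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts.
2. The matrix function $\mu$ is measurable, bounded, symmetric and uniformly positive definite. The function $\xi$ has a locally Lipschitz second derivative, and $0<\xi_\bullet\le\xi\le\xi^\bullet$.
3. With $A=-\nabla\cdot\mu\nabla$, the map $A+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism for a fixed $p\in(d,4)$.
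4. The exponent $s<\infty$ satisfies $0<\frac1s<\frac12(1-\frac dp)$, and $y_0\in W_D^{1,p}$.

**Assumption 2.2.** The limits $\xi_\pm=\lim_{a\to\pm\infty}\xi(a)$ exist and are different.

**Example 2.3.** Assumption 2.2 holds for $\xi(a)=1+\epsilon\tanh a$ with any $0<|\epsilon|<1$. For $d=2$, Assumption 2.1.3 follows from the first two parts. For $d=3$ we refer to [10, Example 2.3].

Replacing $y$ by $-y$ if necessary, we assume $\delta:=\xi_+-\xi_->0$ whenever Assumption 2.2 is in force. Define

$$\Xi(a)=\int_0^a\xi,\qquad \Xi_\infty(a)=\xi_-a+\delta a^+ .$$

Then $k^{-1}\Xi(k\,\cdot)\to\Xi_\infty$ locally uniformly as $k\to\infty$, and (SE) reads

$$\partial_t y+A\Xi(y)=f,\qquad y(0)=y_0. \tag{2.1}$$

Let $\mathcal P=\operatorname{span}\{1,x_1,\dots,x_d,|x|^2\}$. A control for the actuators (1.1) is a function $u\colon I\to\mathcal P$.

### 2.2. The control-to-state map

Put $\mathcal F=L^s(I,W_D^{-1,p})$. Since $s>p$, this space contains all interior and Neumann sources of class $L^s$.

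**Proposition 2.4.** *Let Assumption 2.1 hold.*

1. *For $f\in\mathcal F$, equation (2.1) has a unique solution $S(f)$ in $W^{1,s}(I,W_D^{-1,p})\cap L^s(I,W_D^{1,p})$. This space embeds into $C(\overline Q)$, and $S$ is continuous.*
2. *There are $\alpha,C>0$ such that, for all measurable $a\colon Q\to[\xi_\bullet,\xi^\bullet]$ and all $g\in\mathcal F$, the weak solution of $\partial_tz-\nabla\cdot a\mu\nabla z=g$, $z(0)=y_0$, satisfies*
$$\|z\|_{C^\alpha(\overline Q)}+\|z\|_{H^1(I,V^*)\cap L^2(I,V)}\le C(1+\|g\|_{\mathcal F}).$$

Part 1 is from [3, 13], see [10, Sections 2.2 and 2.4]. Part 2 is the energy estimate together with [13, Theorem 2.13] applied to $z-y_0$, see also [10, Appendix A.1].

The next lemma uses the classical monotonicity of (2.1) in $V^*$, cf. [4]. It is essential that its constant does not depend on $f$.

**Lemma 2.5.** *Let Assumption 2.1 hold, $f\in\mathcal F$ and $g\in L^2(I,V^*)$. Suppose that $y\in H^1(I,V^*)\cap L^2(Q)$ and $w\in L^2(I,V)$ satisfy $\partial_ty+Aw=f+g$, $y(0)=y_0$. Then*

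$$\|y-S(f)\|_{L^2(Q)}\le C\big(\|w-\Xi(y)\|_{L^2(Q)}+\|g\|_{L^2(I,V^*)}\big).$$

*Proof.* Let $G=(A+1)^{-1}$ and equip $V^*$ with the norm $\|z\|_*^2=\langle z,Gz\rangle$. Put $z=y-S(f)$, $b=w-\Xi(S(f))$ and $e=w-\Xi(y)$. Testing the difference of the equations with $Gz$ gives

$$\tfrac12\tfrac{d}{dt}\|z\|_*^2+(b,z)=(b,Gz)+\langle g,Gz\rangle .$$

With norms in $L^2$, we have $(b,z)\ge\xi_\bullet\|z\|^2-\|e\|\|z\|$ and $\|b\|\le\xi^\bullet\|z\|+\|e\|$. Since $\|Gz\|_V\le C\|z\|_*$, the inequalities of Young and Gronwall yield the claim. ∎

**Corollary 2.6.** *Let Assumption 2.1 hold.*

1. *If $f_n\rightharpoonup f$ in $\mathcal F$, then $S(f_n)\to S(f)$ in $C(\overline Q)$.*
2. *If $f\in\mathcal F\cap L^2(Q)$, then $\|\partial_tS(f)\|_{L^2(Q)}\le C(1+\|f\|_{L^2(Q)})$.*

*Proof.* 1. By Proposition 2.4.2, each subsequence has a further subsequence converging uniformly to a weak solution of (2.1). By Lemma 2.5 this solution is $S(f)$.

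2. Consider the implicit Euler scheme $y^k-y^{k-1}+hA\Xi(y^k)=hf^k$, where $f^k$ are the interval means of $f$. Test with $(\Xi(y^k)-\Xi(y^{k-1}))/h$ and sum over $k$. Since $A$ is symmetric and $\Xi(y_0)\in V$, this gives the asserted bound for the piecewise linear interpolant of $(y^k)$. This interpolant converges to $S(f)$ by Lemma 2.5, applied with the piecewise constant interpolant of $(\Xi(y^k))$ as $w$. ∎

### 2.3. A density result

**Lemma 2.7.** *Let Assumption 2.1 hold. The convex cone*

$$\mathcal C=\Big\{\sum_{j=1}^J|P_j|-\Lambda:\ J\in\mathbb N,\ P_j\in\mathcal P,\ \Lambda\ge0\Big\}$$

*is dense in $W^{1,p}$. The functions of the same form with $P_j\in C_c^\infty(I,\mathcal P)$ and $0\le\Lambda\in C_c^\infty(I)$ are dense in $L^s(I,W^{1,p})$.*

*Proof.* The cone contains all constants. It contains $P^+$ for each $P\in\mathcal P$, because $2P^+=|P|+|P+\Lambda|-\Lambda$ on $\Omega$ for large $\Lambda$. In particular, it contains all translates of the kernel $k_\epsilon(x)=c_\epsilon(\epsilon^2-|x|^2)^+$, normalized to have integral one.

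For $0\le q\in C_c^\infty(\mathbb R^d)$, the convolution $q*k_\epsilon$ is a $W^{1,p}$-limit of Riemann sums, and these belong to $\mathcal C$. Letting $\epsilon\to0$ shows $q\in\overline{\mathcal C}$. On $\Omega$, every function from $C_c^\infty(\mathbb R^d)$ differs from such a $q$ by a constant. As $\Omega$ is an extension domain, the first claim follows.

The second claim follows because finite sums of products $c(t)q(x)$, with $0\le c\in C_c^\infty(I)$ and $q\in W^{1,p}$, are dense in $L^s(I,W^{1,p})$. ∎

## 3. Boundary actuators

We first solve a time-periodic problem on the half-line. From its solution we build a boundary layer whose effect on the interior is an additional flux.

**Assumption 3.1.** There is an open set $O\subset\mathbb R^d$ such that $\partial\Omega\cap O\subset\Gamma_N$ is a $C^\infty$-hypersurface with $\Omega$ on one side, and $\mu$ is of class $C^\infty$ on $\overline\Omega\cap O$. We fix $0\le\rho\in C_c^\infty(\partial\Omega\cap O)$ and put $\Gamma=\{\rho>0\}$.

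### 3.1. A periodic problem on the half-line

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and denote means over $\theta\in\mathbb T$ by a bar. For $1\le L\le\infty$ and a smooth flux $\phi$ with $\bar\phi=0$, consider

$$\partial_\theta Y=\partial_\sigma^2W,\quad W=\Xi(Y)\quad\text{on }\mathbb T\times(0,L),\qquad -\partial_\sigma W(\theta,0)=\phi(\theta), \tag{3.1}$$

with $W(\cdot,L)=0$ if $L<\infty$. We require $W$, $\partial_\theta W$, $\partial_\sigma W$ and $\partial_\sigma^2W$ to be square integrable.

Averaging (3.1) shows that $\overline W$ is constant, hence $\overline W=0$. We denote by $\Psi$ the primitive of $W$ with respect to $\theta$ that has mean zero.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold. For $L=\infty$ and $\phi=R\cos\theta$, $R\in\mathbb R$, problem (3.1) has a unique solution $W(R),Y(R)$. There are $\nu,C>0$ such that, in $X=L^2(\mathbb T\times(0,\infty),e^{\nu\sigma}d\theta\,d\sigma)$,*

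$$\|W(R)\|_X+\|\partial_\theta W(R)\|_X+\|\partial_\sigma W(R)\|_X+\|\partial^2_\sigma W(R)\|_X\le C|R|, \tag{3.2}$$

*and $W,Y,\Psi,\partial_\sigma\Psi$ are globally Lipschitz maps $\mathbb R\to X$. Moreover,*

$$\int_0^\infty Y(R;\theta,\sigma)\,d\sigma=R\sin\theta-m(R), \tag{3.3}$$

*where $m$ is Lipschitz, $m(0)=0$, and $m(R)/|R|\to m_\infty>0$ as $|R|\to\infty$.*

*Proof.* **A. An estimate for differences.** Let $W_1,W_2$ solve (3.1) with fluxes $\phi_1,\phi_2$ and the same $L$. Put $D=W_1-W_2$, $Z=Y_1-Y_2$ and $\psi=\Psi_1-\Psi_2$. The function $Z-\partial_\sigma^2\psi$ does not depend on $\theta$, so it is orthogonal in $L^2(\mathbb T)$ to $\psi$ and to $D=\partial_\theta\psi$. Integration by parts gives

$$\int_\sigma^L\!\!\int_{\mathbb T}ZD=-\int_{\mathbb T}(D\,\partial_\sigma\psi)(\cdot,\sigma),\qquad \int_\sigma^L\!\!\int_{\mathbb T}\big(|\partial_\sigma\psi|^2+Z\psi\big)=-\int_{\mathbb T}(\psi\,\partial_\sigma\psi)(\cdot,\sigma).$$

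We have $ZD\ge D^2/\xi^\bullet$ and $|Z|\le|D|/\xi_\bullet$, while $\|\psi\|_{L^2(\mathbb T)}\le\|D\|_{L^2(\mathbb T)}$ by Wirtinger's inequality. Consequently,

$$E(\sigma):=\int_\sigma^L\!\!\int_{\mathbb T}\big(D^2+|\partial_\sigma\psi|^2\big)\le C\Big|\int_{\mathbb T}(D\,\partial_\sigma\psi)(\cdot,\sigma)\Big|+C\Big|\int_{\mathbb T}(\psi\,\partial_\sigma\psi)(\cdot,\sigma)\Big|\le-CE'(\sigma).$$

Hence $E(\sigma)\le E(0)e^{-2\nu\sigma}$ for some $\nu>0$.

At $\sigma=0$ we have $-\partial_\theta\partial_\sigma\psi=\phi_1-\phi_2$. After integrating by parts in $\theta$ in the first boundary term, both terms are bounded by $\|\phi_1-\phi_2\|_{L^2(\mathbb T)}\|\psi(\cdot,0)\|_{L^2(\mathbb T)}$. Furthermore, $\|\psi(\cdot,0)\|^2_{L^2(\mathbb T)}\le 2\|\psi\|_{L^2}\|\partial_\sigma\psi\|_{L^2}\le E(0)$. With norms taken over $\mathbb T\times(0,L)$, we conclude

$$\|D\|_X+\|\partial_\sigma\psi\|_X\le C\|\phi_1-\phi_2\|_{L^2(\mathbb T)}. \tag{3.4}$$

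Here $C$ and $\nu$ depend only on $\xi_\bullet$ and $\xi^\bullet$. This proves uniqueness and the Lipschitz properties. The argument also applies with $\Xi_\infty$ in place of $\Xi$.

**B. Existence.** Let $L<\infty$ and $V_L=\{\varphi\in H^1(0,L):\varphi(L)=0\}$. Problem (3.1) is a subdifferential evolution equation in $V_L^*$ whose forcing is $R\cos\theta$ times the Dirac measure at $0$, cf. [4]. Its operator is strongly monotone, because

$$\int_0^L(\Xi(Y_1)-\Xi(Y_2))(Y_1-Y_2)\ge\xi_\bullet\|Y_1-Y_2\|^2_{L^2(0,L)}.$$

Thus the period map is a strict contraction, and a periodic solution exists. Compare it with its translate by $h$ in $\theta$ and integrate over a period. The same inequality gives $\|Y(\cdot+h)-Y\|_{L^2}\le C_L|R||h|$. Therefore $\partial_\theta Y=\partial_\sigma^2W\in L^2$, and the solution has the required regularity.

Now apply (3.4) to compare $W$ with zero and with its translates. This bounds $W$ and $\partial_\theta W$ as in (3.2), uniformly in $L$. The equation bounds $\partial_\sigma^2W$, and interpolation bounds $\partial_\sigma W$. By Rellich's theorem we may pass to the limit $L\to\infty$.

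**C. The heat content.** The $\theta$-derivative of the integral in (3.3) is $R\cos\theta$. So (3.3) holds with $m(R)=-\int_0^\infty\overline{Y(R)}\,d\sigma$. This function is Lipschitz. It is even, since changing the sign of $R$ amounts to a shift by $\pi$ in $\theta$.

By (3.2), Rellich's theorem and uniqueness, $Y(R)/R$ converges in $L^1$, as $R\to+\infty$, to the solution $Y_\infty$ of (3.1) with nonlinearity $\Xi_\infty$ and flux $\cos\theta$. For this solution,

$$0=\overline{\Xi_\infty(Y_\infty)}=\xi_-\overline{Y_\infty}+\delta\,\overline{Y_\infty^+}.$$

Since $Y_\infty\ne0$, it follows that $Y_\infty^+\neq0$. Hence $m_\infty=\frac{\delta}{\xi_-}\int_0^\infty\overline{Y_\infty^+}\,d\sigma>0$. ∎

### 3.2. The boundary layer

Let $\mathcal T$ be the set of nonnegative functions in $C^\infty(\overline I)$ that vanish near $t=0$. The following proposition is the main step of this section.

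**Proposition 3.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Given $f\in\mathcal F$, $P\in\mathcal P$ and $c\in\mathcal T$, put*

$$u_N(t)=\frac{d}{dt}\big(c(t)\sin N^2t\big)\,P .$$

*Then, for every compact $K\subset\Omega$,*

$$S\big(f+\mathrm{tr}^*(\rho u_N)\big)\to S\big(f+m_\infty c'\,\mathrm{tr}^*(\rho|P|)\big)\quad\text{in }L^2(I\times K)\text{ as }N\to\infty .$$

*Proof.* We construct an approximate solution and apply Lemma 2.5.

**A. Coordinates.** Use boundary normal coordinates $(x',r)\in\Gamma'\times[0,r_0)$ for the metric $\mu^{-1}$, where $\Gamma'$ is a relatively compact neighbourhood of $\operatorname{supp}\rho$ in $\partial\Omega\cap O$. In this collar, $\mu\nabla r\cdot\nabla r=1$, and $\mu\nabla r\cdot\nabla\kappa=0$ for every function $\kappa=\kappa(x')$.

Put $\lambda=1/|\nabla r|$ on $\Gamma'$. The outer normal is $\mathbf n=-\lambda\nabla r$, and the volume element is $\mathcal J\,dr\,dx'$ with $\mathcal J(x',0)=\lambda(x')$. We set

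$$\kappa=\frac{\rho P}{\lambda}\ \text{ on }\Gamma',\qquad R=Nc(t)\kappa(x'),\qquad \theta=N^2t,\qquad \sigma=Nr. \tag{3.5}$$

**B. Smoothing in the amplitude.** The profiles of Lemma 3.2 are only Lipschitz in $R$. Let $\ell=N^{1/3}$, and let $\chi\in C_c^\infty(-1,1)$ have integral one. For $F\in\{W,Y,\Psi,m\}$ define

$$\widetilde F(R)=\int\big(F(R+\ell a)-F(\ell a)\big)\chi(a)\,da .$$

These functions are smooth in $R$ and vanish at $R=0$. They differ from $F(R)$ by at most $C\ell$ in norm. All linear relations are preserved:

$$\partial_\theta\widetilde Y=\partial_\sigma^2\widetilde W,\quad \partial_\theta\widetilde\Psi=\widetilde W,\quad -\partial_\sigma\widetilde W|_{\sigma=0}=R\cos\theta,\quad \int_0^\infty\widetilde Y\,d\sigma=R\sin\theta-\widetilde m(R). \tag{3.6}$$

For a locally Lipschitz map $F\colon\mathbb R\to X$, let $[F]$ be the essential supremum of $\|F(R)\|_X+\|\partial_RF(R)\|_X$ over $|R|\le1+N\|c\kappa\|_\infty$. Lemma 3.2 gives

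$$\begin{gathered}[\widetilde W]+[\widetilde Y]+[\partial_\sigma\widetilde W]+[\partial_\sigma\widetilde\Psi]\le CN,\qquad [\widetilde W-\Xi(\widetilde Y)]\le C\ell,\\ [\partial_R^k\widetilde F]\le C\ell^{1-k}\quad\text{for }k=1,2,3,\ \ F\in\{W,Y,\Psi,\partial_\sigma\Psi\}.\end{gathered} \tag{3.7}$$

We need to estimate such profiles after the substitution (3.5). For fixed $x'$ and large $N$, the amplitude $R$ varies by less than one during each period of $\theta$. On such a period we use

$$\sup_{|R-R_0|\le1}|F|^2\le C\int_{R_0-1}^{R_0+1}\big(|F|^2+|\partial_RF|^2\big)\,dR .$$

Summing over the periods yields

$$\sup_{x'}\int_I\int_0^\infty|F(R(t,x');N^2t,\sigma)|^2e^{\nu\sigma}\,d\sigma\,dt\le C[F]^2. \tag{3.8}$$

Thus, after the substitution, $F$ has space-time $L^2$-norm at most $CN^{-1/2}[F]$ on the collar. On the part where $r>N^{-1/2}$, this norm is at most $Ce^{-\nu\sqrt N/2}[F]$.

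**C. The ansatz.** Write $\Delta_\mu=\nabla\cdot\mu\nabla$, and evaluate all profiles at (3.5). Define the corrector

$$H=N^{-1}(\Delta_\mu r)\,\partial_\sigma\widetilde\Psi+N^{-1}c\,(\Delta_\mu\kappa)\,\partial_R\widetilde\Psi+c^2(\mu\nabla\kappa\cdot\nabla\kappa)\,\partial_R^2\widetilde\Psi .$$

The chain rule and (3.6) give $\Delta_\mu\widetilde W=N^2\partial_\theta(\widetilde Y+H)$. Therefore

$$\partial_t(\widetilde Y+H)-\Delta_\mu\widetilde W=Nc'\kappa\,\partial_R\widetilde Y+H^\sharp,\qquad \mathbf n\cdot\mu\nabla\widetilde W=N^2c\cos(N^2t)\,\rho P\ \text{ on }\Gamma'. \tag{3.9}$$

Here $H^\sharp$ is the derivative of $H$ with respect to $t$ at fixed $\theta$, taken through $c$ and $R$. Its largest term is $Nc^2c'\kappa(\mu\nabla\kappa\cdot\nabla\kappa)\partial_R^3\widetilde\Psi$. By (3.7) and (3.8),

$$\|H\|_{L^2}\le CN^{-1/2},\qquad\|H^\sharp\|_{L^2}\le CN^{-1/2}(1+N\ell^{-2})\le CN^{-1/6}.$$

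Let $\zeta=\zeta(r)$ be a smooth cutoff that equals one near $0$ and vanishes near $r_0$. Put

$$y_N^{\rm b}=\zeta(\widetilde Y+H),\qquad w_N^{\rm b}=\zeta\widetilde W .$$

Both functions vanish near $t=0$ and for $x'\notin\operatorname{supp}\rho$. Extended by zero, they belong to $H^1(I,L^2)$ and $L^2(I,V)$, respectively. The terms containing derivatives of $\zeta$ are exponentially small in $L^2(Q)$ by (3.8).

**D. The flux released by the layer.** For $\varphi\in V$ we have

$$\int_\Omega\zeta Nc'\kappa\,\partial_R\widetilde Y\,\varphi\,dx=c'\int_{\Gamma'}\kappa\int_0^\infty\partial_R\widetilde Y(R;\theta,\sigma)\,(\zeta\mathcal J\varphi)(x',\sigma/N)\,d\sigma\,dx'.$$

The last factor differs from $(\lambda\varphi)(x')$ by at most $(\sigma/N)^{1/2}\|\partial_r(\zeta\mathcal J\varphi)(x',\cdot)\|_{L^2(0,r_0)}$. By (3.8), replacing it by $\lambda\varphi$ causes an error $O(N^{-1/2})$ in $L^2(I,V^*)$. The remaining integral over $\sigma$ equals $\sin\theta-\widetilde m'(R)$ by (3.6). Together with (3.9), this shows

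$$\partial_ty_N^{\rm b}+Aw_N^{\rm b}=\mathrm{tr}^*(\rho u_N)-\mathrm{tr}^*g_N+o(1)\quad\text{in }L^2(I,V^*), \tag{3.10}$$

where

$$g_N=c'\rho P\,\widetilde m'(Nc\kappa)=\partial_t\big(\lambda N^{-1}\widetilde m(Nc\kappa)\big).$$

The functions $g_N$ are uniformly bounded, and $\lambda N^{-1}\widetilde m(Nc\kappa)\to m_\infty c\rho|P|$ uniformly. Hence $g_N\rightharpoonup m_\infty c'\rho|P|$ in $L^s(I\times\Gamma')$. By Corollary 2.6.1, the states

$$\hat y_N:=S(f+\mathrm{tr}^*g_N)$$

converge uniformly to the limit stated in the proposition.

**E. Conclusion.** Put $y=\hat y_N+y_N^{\rm b}$ and $w=\Xi(\hat y_N)+w_N^{\rm b}$. By (3.10),

$$\partial_ty+Aw=f+\mathrm{tr}^*(\rho u_N)+o(1)\ \text{ in }L^2(I,V^*),\qquad y(0)=y_0.$$

The defect $w-\Xi(y)$ vanishes outside the collar. Inside, we may replace $y_N^{\rm b}$ by $\widetilde Y$ and $w_N^{\rm b}$ by $\Xi(\widetilde Y)$, with an $L^2$-error $O(\ell N^{-1/2})=O(N^{-1/6})$. Since $\hat y_N$ is uniformly bounded, what remains satisfies

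$$|\Xi(\hat y_N)+\Xi(\widetilde Y)-\Xi(\hat y_N+\widetilde Y)|\le C\min\{1,|\widetilde Y|\}.$$

The right-hand side tends to zero in $L^2$, because the set $\{r\le N^{-1/2}\}$ has vanishing measure and $\widetilde Y$ is exponentially small in $L^2$ on its complement.

Lemma 2.5 now gives $S(f+\mathrm{tr}^*(\rho u_N))-\hat y_N-y_N^{\rm b}\to0$ in $L^2(Q)$. Finally, $y_N^{\rm b}\to0$ in $L^2(I\times K)$ by (3.8). ∎

### 3.3. Approximation of Neumann controls

We can now prove the first main result.

**Theorem 3.4.** *Let Assumptions 2.1, 2.2 and 3.1 hold. For every $v\in L^s(I\times\Gamma)$, every compact $K\subset\Omega$ and every $\epsilon>0$ there is $u\in C^\infty(\overline I,\mathcal P)$ such that*

$$\|S(\mathrm{tr}^*(\rho u))-S(\mathrm{tr}^*v)\|_{C(\overline I\times K)}\le\epsilon .$$

*Proof.* Choose a compact neighbourhood $K'\subset\Omega$ of $K$. Let $\mathcal M$ be the closure in $L^2(I\times K')$ of the states $S(\mathrm{tr}^*(\rho u))$, $u\in C^\infty(\overline I,\mathcal P)$. We claim that $S(\mathrm{tr}^*v)\in\mathcal M$ whenever

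$$v=\rho u+m_\infty\sum_{j=1}^Jc_j'\rho|P_j|,\qquad u\in C^\infty(\overline I,\mathcal P),\ c_j\in\mathcal T,\ P_j\in\mathcal P. \tag{3.11}$$

This is trivial for $J=0$. For $J\ge1$, apply Proposition 3.3 to the last summand, with all other terms collected in $f$. It exhibits the state as a limit of states of the same type with $J-1$ summands. The claim follows by induction.

The functions (3.11) are dense in $L^s(I\times\Gamma)$. Indeed, every element of $C_c^\infty(I)$ is the derivative of a difference of two elements of $\mathcal T$. So finite sums of products $c'\rho q$, with $c\in\mathcal T$ and smooth $q$, are dense. By Lemma 2.7 and $W^{1,p}\hookrightarrow C(\overline\Omega)$, we may take $q\in\mathcal C$ instead. Since $S$ is continuous, $S(\mathrm{tr}^*v)\in\mathcal M$ for every $v$.

The approximating states are bounded in $L^2(I\times K')$ and have the same Hölder continuous initial value. Inside $\Omega$ they solve homogeneous linear equations with the uniformly elliptic coefficients $\xi(y)\mu$. The local De Giorgi–Nash estimates [11, Chapter III, §§8 and 10] bound them in a Hölder space on $\overline I\times K$. Hence they converge uniformly there. ∎

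**Example 3.5.** Let $\Omega$ be the unit disc, $\mu$ the identity, $\Gamma_N=\partial\Omega$ and $\rho=1$. Since $|x|^2=1$ on the boundary, only the fluxes $1,\cos\vartheta,\sin\vartheta$ remain. For the heat equation they act on three angular modes. For $\xi=1+\epsilon\tanh$, with $\epsilon\neq0$ arbitrarily small, they approximate the interior effect of every boundary flux.

## 4. Distributed actuators

In the interior we use short pulses instead of a boundary layer. No smoothness beyond Assumption 2.1 is needed. Throughout this section we fix $0\le\rho\in W_D^{1,p}$. Multiplication by $\rho$ is bounded from $W^{1,p}$ to $W_D^{1,p}$.

### 4.1. Sources generated by pulses

**Proposition 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $f\in\mathcal F$, $P_1,\dots,P_J\in C_c^\infty(I,\mathcal P)$ and $h=\sum_j\Xi_\infty(\rho P_j)$. For every $\epsilon>0$ there is $M>0$ such that, for all sufficiently large $n$, some $U_n\in C_c^\infty(I,\mathcal P)$ satisfies*

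$$\|S(f+\rho U_n')-\rho U_n-S(f-Ah)\|_{C(\overline Q)}\le\epsilon,\qquad |U_n|\le M,\qquad|U_n'|\le Mn .$$

*If $\sum_jP_j=0$, then in addition $|\int_0^tU_n|\le M/n$ for all $t\in I$.*

*Proof.* Choose nonnegative $\phi_j\in C_c^\infty(0,1)$ with integral one and disjoint supports. For $k\in\mathbb N$ and $\theta\in[0,1]$ put

$$\Theta_k(t,\theta)=\sum_jk\phi_j(k\theta)P_j(t),$$

and extend periodically in $\theta$. Let $U_{k,n}(t)=\Theta_k(t,nt)$ and $z_{k,n}=S(f+\rho U_{k,n}')-\rho U_{k,n}$. Then

$$\partial_tz_{k,n}+A\Xi(z_{k,n}+\rho U_{k,n})=f,\qquad z_{k,n}(0)=y_0 .$$

**A. The limit $n\to\infty$.** With $a=\xi(z_{k,n}+\rho U_{k,n})$, this is a linear equation with coefficient $a\mu$ and source $f+\nabla\cdot a\mu\nabla(\rho U_{k,n})$. For fixed $k$ the source is bounded in $\mathcal F$. By Proposition 2.4.2, the sequence $(z_{k,n})_n$ is relatively compact in $C(\overline Q)$ and bounded in the energy space.

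Let $Z_k$ be its set of limit points. By periodic averaging, each $z\in Z_k$ satisfies

$$\partial_tz+Aw=f,\qquad z(0)=y_0,\qquad w=\int_0^1\Xi\big(z+\rho\Theta_k(\cdot,\theta)\big)\,d\theta .$$

**B. The limit $k\to\infty$.** We have $\nabla w=\bar a\nabla z+G$, where $\xi_\bullet\le\bar a\le\xi^\bullet$ and

$$|G|\le\xi^\bullet\int_0^1|\nabla(\rho\Theta_k)|\,d\theta=\xi^\bullet\sum_j|\nabla(\rho P_j)| .$$

This bound does not depend on $k$. A second application of Proposition 2.4.2 therefore shows that $\bigcup_kZ_k$ is bounded in $C^\alpha(\overline Q)$. Next,

$$w=\Big(1-\frac1k\Big)\Xi(z)+\int_0^1\frac1k\,\Xi\big(z+k\rho\Theta_1(\cdot,\theta)\big)\,d\theta,\qquad \int_0^1\Xi_\infty(\rho\Theta_1)\,d\theta=h .$$

Hence $w-h-\Xi(z)\to0$ in $C(\overline Q)$, uniformly for $z\in Z_k$. Lemma 2.5, applied to the pair $(z,w-h)$, shows that $Z_k$ shrinks to $S(f-Ah)$ in $L^2(Q)$. By the Hölder bound, it does so in $C(\overline Q)$ as well.

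Fix $k$ such that $Z_k$ lies within $\epsilon/2$ of $S(f-Ah)$, and take $U_n=U_{k,n}$. The first three estimates then hold for large $n$. If $\sum_jP_j=0$, then $\Theta_k$ has mean zero in $\theta$, and an integration by parts gives the last one. ∎

### 4.2. Approximation of distributed controls

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and put $\omega=\{x\in\Omega:\rho(x)>0\}$. For every $v\in L^s(I\times\omega)$ and every $\epsilon>0$ there is $u\in C_c^\infty(I,\mathcal P)$ such that*

$$|S(\rho u)-S(v)|\le\epsilon\quad\text{on }\overline I\times\{x\in\overline\Omega:\rho(x)=0\}.$$

*Proof.* By continuity of $S$ we may assume $v\in C_c^\infty(I\times\omega)$. Put

$$y=S(v)-\int_0^tv,\qquad h=\Xi(S(v))-\Xi(y).$$

Then $y=S(-Ah)$, and $y=S(v)$ wherever $\rho=0$. The function $h$ vanishes outside a compact subset of $\omega$, so $h=\rho q$ with $q\in L^s(I,W^{1,p})$. By Lemma 2.7, $h$ is a limit in $L^s(I,W_D^{1,p})$ of functions

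$$\rho\Big(\delta\sum_j|P_j|-\Lambda\Big)=\sum_j\big(\Xi_\infty(\rho P_j)+\Xi_\infty(-\rho P_j)\big)+\Xi_\infty(-\rho\Lambda/\xi_-).$$

Apply Proposition 4.1 with $f=0$ to a sufficiently close one, and take $u=U_n'$. The term $\rho U_n$ vanishes wherever $\rho=0$. ∎

### 4.3. Tracking of time averages

Now let $\rho>0$ on $\overline\Omega\setminus\Gamma_D$. We add the actuator $A\rho$ and write

$$Bu=\rho u_1+u_2A\rho,\qquad u=(u_1,u_2)\colon I\to\mathcal P\times\mathbb R\cong\mathbb R^{d+3}. \tag{4.1}$$

For $\Gamma_D=\emptyset$ one may take $\rho=1$, and then the additional actuator is zero.

In general, $\rho=(A+1)^{-1}1$ is a possible choice. It satisfies $0\le\rho\le1$ and $A\rho=1-\rho\ge0$. The weak Harnack inequality shows that it is positive in $\Omega$ and, after flattening and even reflection, on $\Gamma_N$. With this choice all actuators are bounded functions.

We call $\eta\in C(\overline Q)$ *compatible* if $\eta(0)=y_0$ and $\eta=0$ on $\overline I\times\Gamma_D$.

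**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $B$ be as in (4.1). For every compatible $\eta$ and every $\epsilon>0$ there is $M>0$ with the following property. For each $\tau\in(0,T]$ there is a smooth control $u$ with $|u|\le M/\tau$ and $|S(Bu)|\le M$ such that*

$$\Big|\frac1{t_2-t_1}\int_{t_1}^{t_2}\big(S(Bu)-\eta\big)(t,x)\,dt\Big|\le\epsilon$$

*for all $x\in\overline\Omega$ and all $t_1,t_2\in\overline I$ with $t_2-t_1\ge\tau$.*

*Proof.* After a uniform approximation we may assume $\eta\in C^1(\overline I,W_D^{1,p})$. Then $\eta=S(g)$ with $g=\partial_t\eta+A\Xi(\eta)\in\mathcal F$.

By Assumption 2.1.3, $A\colon W_D^{1,p}\to W_D^{-1,p}$ is Fredholm of index zero. It is injective if $\Gamma_D\ne\emptyset$. Otherwise its range is the annihilator of the constants, which does not contain $\rho$. In both cases we can write

$$g=\beta\rho-Ah,\qquad \beta\in L^s(I),\quad h\in L^s(I,W_D^{1,p}).$$

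The space $\rho W^{1,p}$ contains all smooth functions vanishing near $\Gamma_D$, so it is dense in $W_D^{1,p}$. By Lemma 2.7 and the continuity of $S$, there are smooth $\tilde\beta$, $\Lambda$ and $P_j\in C_c^\infty(I,\mathcal P)$ such that

$$f=\tilde\beta\rho+\Lambda A\rho,\qquad \tilde h=\delta\rho\sum_j|P_j|=\sum_j\big(\Xi_\infty(\rho P_j)+\Xi_\infty(-\rho P_j)\big)$$

satisfy $\|S(f-A\tilde h)-\eta\|_{C(\overline Q)}\le\epsilon/3$.

Apply Proposition 4.1, with tolerance $\epsilon/3$, to the family $(\pm P_j)$, whose sum is zero. The control $u=(\tilde\beta+U_n',\Lambda)$ then satisfies

$$|S(Bu)-\rho U_n-\eta|\le 2\epsilon/3 .$$

The mean of $\rho U_n$ over an interval of length at least $\tau$ is bounded by $C/(n\tau)$. It remains to take $n=\lceil C_1/\tau\rceil$ with a sufficiently large $C_1$ independent of $\tau$. ∎

## 5. State-constrained problems

We return to the two replacements discussed in the introduction.

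### 5.1. Pointwise state-constraints

Let $K$ be a compact subset of $\Omega$ in the situation of Theorem 3.4, or of $\{\rho=0\}$ in that of Theorem 4.2. Given $y_d\in L^2(I\times K)$, $y_a,y_b\in C(\overline I\times K)$ and $\gamma>0$, consider

$$\inf\ \tfrac12\|y-y_d\|_{L^2(I\times K)}^2+\tfrac\gamma2\|v\|^2_{L^2}\qquad\text{s.t. } y_a<y<y_b\ \text{ on }\overline I\times K,$$

where $y$ is the state belonging to $v$. Let $j_\gamma^{\rm full}$ be the infimum over all boundary or distributed controls $v\in L^s$, respectively. Let $j_\gamma^{\rm fin}$ be the infimum over $v=\rho u$ with $u\in L^s(I,\mathcal P)$.

**Corollary 5.1.** *Under the assumptions of Theorem 3.4 or Theorem 4.2, respectively, one of these problems is feasible if and only if the other is, and*

$$\lim_{\gamma\downarrow0}j_\gamma^{\rm fin}=\lim_{\gamma\downarrow0}j_\gamma^{\rm full}.$$

*Proof.* Each limit is the infimum of the tracking term over the respective feasible states. This term is continuous on $C(\overline I\times K)$, the constraints define an open subset of that space, and the two sets of states have the same closure in it. ∎

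### 5.2. Averaged-in-time state-constraints

Let $y_a,y_b\in C(\overline Q)$ satisfy

$$y_a<y_b\ \text{ on }\overline Q,\qquad y_a<0<y_b\ \text{ on }\overline I\times\Gamma_D,\qquad y_a(0)<y_0<y_b(0)\ \text{ on }\overline\Omega, \tag{5.1}$$

and put $Y_{\rm ad}=\{y\in C(\overline Q):y_a\le y\le y_b\}$. For $\tau\in\{T,T/2,T/3,\dots\}$, let $\Pi_\tau$ take means in time over the equidistant partition of $I$ with step $\tau$. With $B$ from (4.1), $y_d\in L^2(Q)$ and $\gamma>0$, define

$$j_\tau=\inf\Big\{\tfrac12\|S(Bu)-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(I)}^2:\ u\in L^s(I,\mathbb R^{d+3}),\ \Pi_\tau y_a\le\Pi_\tau S(Bu)\le\Pi_\tau y_b\Big\}.$$

Let $\mathcal R=\{S(Bu):u\in L^s(I,\mathbb R^{d+3})\}$ be the set of reachable trajectories.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 and condition (5.1) hold.*

1. *For every $\tau$ there is a strictly feasible control, and $j_\tau\le C\tau^{-2}$.*
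2. *If $A\rho\in L^2$ and $\operatorname{dist}_{L^2(Q)}(Y_{\rm ad},\mathcal R)>0$, there is $c>0$ such that $j_\tau\ge c\tau^{-2}$ for all sufficiently small $\tau$.*

*Proof.* 1. For small $\epsilon>0$, the function $\eta=\min\{\max\{y_0,y_a+2\epsilon\},y_b-2\epsilon\}$ is compatible and lies between $y_a+2\epsilon$ and $y_b-2\epsilon$. The controls from Theorem 4.3 are strictly feasible and give the bound.

2. Let $u$ be feasible and $y=S(Bu)$. All actuators are in $L^2$, so Poincaré's inequality and Corollary 2.6.2 give

$$\|y-\Pi_\tau y\|_{L^2(Q)}\le C\tau(1+\|u\|_{L^2(I)}).$$

Moreover, $\Pi_\tau y_a\to y_a$ and $\Pi_\tau y_b\to y_b$ uniformly. The truncation of $y$ between $y_a$ and $y_b$ belongs to $Y_{\rm ad}$. Hence

$$0<\operatorname{dist}_{L^2(Q)}(Y_{\rm ad},\mathcal R)\le C\tau(1+\|u\|_{L^2(I)})+o(1),$$

where $o(1)$ does not depend on $u$. Thus $\tau\|u\|_{L^2(I)}$ is bounded below by a positive constant for small $\tau$. ∎

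**Remark 5.3.** The distance condition in part 2 is typical for narrow bounds. Choose $0\ne\psi\in V$ with $A\psi\in L^2$ that is annihilated by all actuators. Every $y\in\mathcal R$ satisfies

$$\tfrac{d}{dt}(y,\psi)+(\Xi(y),A\psi)=0$$

in the sense of distributions, and this identity passes to $L^2(Q)$-limits. For a continuous limit $\eta$, it forces $t\mapsto(\eta(t),\psi)$ to be $C^1$. An arbitrarily small compatible perturbation destroys this property.

The compatible $\eta$ outside the $L^2$-closure of $\mathcal R$ therefore form an open and dense set of compatible functions. For each of them, the bounds $\eta\pm\epsilon$ satisfy the distance condition if $\epsilon$ is small. The pointwise problem is then infeasible, although every averaged problem is strictly feasible.

**Remark 5.4.** Theorem 4.3 with $\tau=T$ also covers the single-window constraints of [10, Assumption 4.1.1], since a compatible $\eta$ can pass from $y_0$ to any continuous profile vanishing on $\Gamma_D$ in arbitrarily short time. For the actuators (4.1), under our assumptions and without control-constraints, the feasibility hypothesis [10, Assumption 4.1.2] is thus always satisfied.

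## 6. The case of constant conductivity

Finally, we show that Theorems 3.4 and 4.2 have no counterpart for the heat equation, whatever finite family of actuators is used.

**Proposition 6.1.** *Let Assumption 2.1 hold with $\xi\equiv1$ and $\mu$ the identity. Consider controls $v\in L^s$ on a nonempty patch $\Gamma$ as in Assumption 3.1, or on a nonempty open set $\omega\subset\Omega$. Let $K\subset\Omega$ be a closed ball, disjoint from $\omega$ in the second case. For any $b_1,\dots,b_M\in W_D^{-1,p}$ there is a control $v$ whose state is not a limit in $L^2(I\times K)$ of states $S(\sum_iu_ib_i)$, $u_i\in L^s(I)$.*

*Proof.* By linearity we may assume $y_0=0$. Choose nonzero $0\le\psi_j\in C_c^\infty(\Omega)$, $j=0,\dots,M$, supported in disjoint closed balls $K_j\subset K$. For $y=S(\sum_iu_ib_i)$ we have

$$(y,\psi_j)=\sum_ik_{ji}*u_i,\qquad k_{ji}(t)=\langle b_i,e^{-tA}\psi_j\rangle .$$

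By Titchmarsh's theorem, the commutative convolution ring $C[0,\infty)$ has no zero divisors [18, Section VI.5]. The $M$ equations $\sum_jc_j*k_{ji}=0$ in $M+1$ unknowns therefore have a nontrivial solution in this ring. After a common shift, not all $c_j$ vanish on $I$. The nonzero function

$$g(t,x)=\sum_jc_j(T-t)\psi_j(x)$$

is then orthogonal in $L^2(Q)$ to all states generated by the actuators.

Suppose that $g$ is also orthogonal to the states of all controls $v$. Then the solution of $-\partial_tz+Az=g$, $z(T)=0$, vanishes on $I\times\omega$ or has zero Cauchy data on $I\times\Gamma$. Since $d\ge2$, the set $\Omega\setminus\bigcup_jK_j$ is connected. By unique continuation, $z$ vanishes there.

Consequently, $z_j=1_{K_j}z$ solves $-\partial_tz_j-\Delta z_j=c_j(T-t)\psi_j$ on $I\times\mathbb R^d$. Testing with $e^{\sqrt n\,x_1+nt}$ gives

$$\Big|\int_0^Tc_j(T-t)e^{nt}\,dt\Big|=\frac{\big|\int z_j(0)e^{\sqrt n\,x_1}dx\big|}{\int\psi_je^{\sqrt n\,x_1}dx}\le Ce^{C\sqrt n}.$$

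For every $t_0\in I$, the integrals $\int_{t_0}^Tc_j(T-t)e^{n(t-t_0)}dt$ are thus bounded in $n\in\mathbb N$. A continuous function with bounded exponential moments of this kind vanishes identically [18, Section VI.5]. Hence all $c_j$ vanish on $I$, a contradiction. ∎
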